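# On the Quality–Delay Trade-off for Human-in-the-loop Queues with a Finite-State Operator

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study an unbounded queue with Poisson arrivals, served by an operator who has finitely many observed cognitive states and finitely many actions, may idle, and has service times of finite variance. We ask for the least mean queue length at which the long-run reward rate is within $\varepsilon$ of the best sustainable rate. If the cognitive states communicate and the operator can outpace the arrivals, we prove that its order is $1/\varepsilon$, $1/\sqrt{\varepsilon}$, an iterated logarithm of $1/\varepsilon$, the $2/3$ power of an iterated logarithm, or a constant. Each order occurs, and an explicit criterion decides which one applies. Under an irreducibility condition, we find the exact leading constants in the unbounded cases and attain them with threshold policies. Under a further nondegeneracy condition, one threshold policy is nearly optimal for all sufficiently similar operators.**

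## I. Introduction

Many supervisory control systems rely on a human operator to inspect a stream of tasks. Careful inspection improves the result, but it takes longer and tires the operator, so later tasks wait. Gupta and Srivastava [1], [2] model this conflict as a semi-Markov decision process (SMDP) in which a decision support system selects the fidelity of each service. In [1], they study the convergence of robust adaptive value iteration when the service-time distributions must be learned. Convergence leaves three design questions open. How much waiting does a given level of quality require? What does a good policy look like? How accurately must the operator be known?

For operators with internal dynamics, earlier work has addressed stability [3] and utilization [4]. Optimality of threshold policies for discounted fidelity selection is established in [5] when the queue does not empty and the mean durations of the actions are widely separated. Numerical examples there show that the threshold structure can fail otherwise.

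More is known about servers whose actions do not affect their future capabilities. For strictly convex service costs, Berry and Gallager [6] showed that coming within $\varepsilon$ of the least cost requires a delay of order at least $\varepsilon^{-1/2}$. Their policies reverse the drift of the queue at a threshold. Neely [7] obtained logarithmic delay for piecewise linear costs. For discrete actions and monotone policies, Vineeth and Mukherji [8] found three cases: bounded delay, a lower bound of order $\log(1/\varepsilon)$, and a lower bound of order $1/\varepsilon$.

We determine the order of the trade-off when the server is itself a finite communicating SMDP. The three cases become an infinite hierarchy. For example, an operator with three states who must warm up after a break can need a mean queue length of order $\log\log(1/\varepsilon)$. To our knowledge, neither the classification nor the higher iterated logarithms and $2/3$ powers have appeared before.

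Several ingredients are classical. The polynomial cases use the mechanisms of set-up costs [9], impulse control [10], and reflected Brownian motion [11]. We use end components [12], their grouping by drift as in [13], and minimal resource levels as in [14]. The new step is a recursion that alternates between end components and resource levels, together with lower bounds that match it.

This paper makes three contributions: (i) we classify the trade-off, with lower bounds that hold for all history-dependent policies; (ii) under an irreducibility condition, we obtain exact constants and show that one or two queue thresholds, common to all cognitive states, attain them; and (iii) in the nondegenerate logarithmic case, we show that the same threshold policy remains nearly optimal under small model errors.

Section II gives the model. Section III states the results, and Section IV shows that every order occurs. Section V concludes, and the Appendix contains the proofs of the theorems.

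## II. Background and Problem Formulation

We describe the queue, the trade-off, and the finite structure that determines it.

### A. Problem Setup

Tasks arrive as a Poisson process of rate $\lambda>0$ and join an unbounded queue. At each decision epoch, the system observes the queue length $q$ and the cognitive state $x\in\mathcal X$, and selects an action $a$ available at $x$. Let $\mathcal Z$ be the set of *pairs* $z=(x,a)$.

A pair earns a reward $r(z)\in\mathbb R$ and removes $n(z)\in\{0,1\}$ tasks. Service at any fidelity and skipping have $n=1$ and require $q\ge1$. Pairs with $n=0$, such as resting and waiting, are called *idle*.

The duration $\tau>0$ and the next state $x'$ have an arbitrary joint law determined by $z$. Given them, the number $A$ of arrivals is Poisson with mean $\lambda\tau$. The next queue length is $q'=q+\xi$, where $\xi=A-n(z)$. We call $x'$ a *successor* of $z$ if $P(x'|z)>0$. For $h:\mathcal X\to\mathbb R$, write
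$$m(z)=\mathbb E[\tau|z],\qquad d(z)=\lambda m(z)-n(z),\qquad \nabla h(z)=\mathbb E[h(x')|z]-h(x).$$

Unlike [1], we use long-run averages and an unbounded buffer. We also let the operator wait when tasks are present, and the length of a wait does not depend on the arrivals.

### B. The quality–delay trade-off

A *flow* is a vector $\nu\ge0$ on $\mathcal Z$ with $\sum\nu m=1$ and $\sum\nu\nabla h=0$ for every $h$. It lists sustainable rates at which the pairs can be used. Its *drift* is $\sum\nu d=\lambda-\sum\nu n$. The best reward rate at throughput $\lambda'$ is the concave, piecewise linear function
$$R(\lambda')=\max\Big\{\sum\nu r:\ \nu\text{ is a flow},\ \sum\nu n=\lambda'\Big\}.\tag{1}$$
A pair is *free* if it has positive weight in some maximizer at $\lambda'=\lambda$. Let $F$ be the set of free pairs.

Fix an initial state. For a policy $\pi$, possibly randomized and history dependent, define the loss of quality and the mean queue length by
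$$\ell(\pi)=R(\lambda)-\liminf_{t\to\infty}\frac{\mathbb E\sum_{i<t}r(z_i)}{\mathbb E\sum_{i<t}\tau_i},\qquad Q(\pi)=\limsup_{t\to\infty}\frac{\mathbb E\sum_{i<t}(q_i+\lambda\tau_i/2)\tau_i}{\mathbb E\sum_{i<t}\tau_i}.$$
The summand in $Q$ is the waiting penalty of [1] at unit cost. We study
$$Q^*(\varepsilon)=\inf\{Q(\pi):\ell(\pi)\le\varepsilon\}\qquad\text{as }\varepsilon\downarrow0.$$

### C. The component tree

For a set $C$ of pairs, let $X(C)$ be the set of their states. A *path in $C$* is a sequence of states, each a successor of a pair of $C$ at the preceding state. Paths of length zero are allowed. A nonempty $C$ is an *end component* if all successors of its pairs lie in $X(C)$ and there is a path in $C$ from any of these states to any other.

The *components* of a set $G$ are the maximal end components contained in it. They have disjoint state sets [12]. A *rule* selects one pair at each state. Every flow is a mixture of the flows of recurrent classes of rules [15], so every flow on $G$ is a mixture of flows on its components. In particular, $F$ is the union of its components.

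An end component is *draining* if it carries a flow of negative drift, *balanced* if it carries one of zero drift, and *two-sided* if it carries flows of both positive and negative drift.

A state of an end component $C$ is *safe* if, starting there with an unlimited supply of tasks, some policy stays in $C$ forever and removes at most a fixed finite number of tasks almost surely. Let $S(C)$ be the set of pairs of $C$ whose successors are all safe. We call $C$ *stoppable* if $S(C)=C$.

The *component tree* is built as follows.

- The nodes of depth 1 are the components of $F$.
- If a node $C$ is two-sided and not stoppable, its children are the components of $S(C)$.
- No other node has children.

A child has fewer states than its parent, so the tree is finite. Let $k$ be the greatest depth of a two-sided node, with $k=0$ if there is none.

## III. Growth Laws and Threshold Policies

We work under the following assumptions.

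(A1) The set $\mathcal Z$ is finite, and $\mathbb E[\tau^2|z]<\infty$ for every $z$.

(A2) Every state has an idle pair, and $\mathcal Z$ is an end component.

(A3) Some flow has negative drift.

Put $L_0=1/\varepsilon$ and $L_j=\log L_{j-1}$. The symbol $\asymp$ denotes equality up to constant factors as $\varepsilon\downarrow0$. Throughout, $K$ and $c$ denote positive constants that depend on the operator and on $\lambda$, and may change from line to line.

*Theorem 1:* Let (A1)–(A3) hold. If some two-sided node is stoppable, then $Q^*(0)<\infty$. Otherwise, the following statements hold.

(i) Suppose $k\ge1$. If some two-sided node $C$ of depth $k$ has a path in $S(C)$ from a draining child to a balanced child, possibly the same child, then $Q^*(\varepsilon)\asymp L_k^{2/3}$. If not, then $Q^*(\varepsilon)\asymp L_k$.

(ii) Suppose $k=0$. If $R$ is differentiable at $\lambda$ and some component of $F$ is balanced, then $Q^*(\varepsilon)\asymp\varepsilon^{-1/2}$. If not, then $Q^*(\varepsilon)\asymp\varepsilon^{-1}$.

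*Proof:* The proof is given in Appendix A. ∎

The criterion uses only $\lambda$, $r$, $n$, $m$, and $P$. Given these data, the shapes of the service-time distributions do not affect the order.

Exact constants are available under one more assumption.

(A4) Every recurrent class of a rule that has nonnegative drift is all of $\mathcal X$.

This covers the following version of the operator in [2], [5]. Skipping takes less than $1/\lambda$ and leaves the state unchanged. Resting leads to the optimal cognitive state and is unavailable there. During all other actions, the state follows a continuous-time birth–death chain with positive rates. A recurrent class is then either a single skipping state, which has negative drift, or all of $\mathcal X$.

Call a rule *free* if all its pairs are free. For an irreducible rule $f$ with positive drift that is not idle everywhere, let $\theta_f$ be the unique $\theta>0$ at which the matrix
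$$M_f(\theta)_{xy}=e^{\theta n(z)}\,\mathbb E\big[e^{-\lambda(1-e^{-\theta})\tau}\mathbf 1\{x'=y\}\,\big|\,z\big],\qquad z=f(x),$$
has spectral radius one. Let $\theta^*$ be the largest $\theta_f$ among such free rules. Given rules $f^+$ and $f^-$, the *threshold policy* $\pi_b$ idles at $q=0$, follows $f^+$ for $1\le q\le b$, and follows $f^-$ for $q>b$.

*Theorem 2:* Let (A1)–(A4) hold.

(i) If $R$ is differentiable at $\lambda$ and some free rule is idle everywhere, then $Q^*(0)<\infty$.

(ii) If $R$ is differentiable at $\lambda$ and no free rule is idle everywhere, then
$$Q^*(\varepsilon)=\frac1{\theta^*}\log\frac1\varepsilon+O(1).$$
Let $f^+$ attain $\theta^*$, and let $f^-$ be a free rule with one recurrent class and negative drift. Then $\ell(\pi_b)\le Ke^{-\theta^*b}$ and $Q(\pi_b)\le b+K$.

(iii) If the slope of $R$ drops by $J>0$ at $\lambda$, then
$$Q^*(\varepsilon)=(1+o(1))\frac{J\sigma^2}{4\varepsilon},$$
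and policies with two thresholds attain this asymptotically. Here $\sigma^2$ is the minimum of $\sum_z\nu(z)\,\mathbb E[(\xi+h(x')-h(x))^2|z]$ over flows on $F$, where $h$ solves $d+\nabla h=0$ on $F$.

*Proof:* The proof is given in Appendix B. ∎

In case (ii), a single threshold is optimal up to a bounded number of waiting tasks. The constant $\theta^*$ involves only Laplace transforms of the durations, so the result covers the lognormal distributions used in [1].

We next consider model error.

*Theorem 3:* In case (ii) of Theorem 2, suppose that (1) has a unique maximizer at $\lambda$, with $|\mathcal X|+1$ positive entries. Then $f^+$ and $f^-$ differ at exactly one cognitive state, and there is $\delta>0$ with the following property. Take any model satisfying (A1)–(A4), with the same $\mathcal Z$ and $n$, whose data $\lambda,r,m,P$ are within $\delta$ of the given data. In that model, the same policies $\pi_b$ satisfy
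$$Q(\pi_b)\le Q^*(\ell(\pi_b))+K\qquad\text{for all }b\ge1,$$
where $K$ depends on the model but not on $b$.

*Proof:* The proof is given in Appendix C. ∎

The proof also gives an adaptive consequence. If estimates of $\lambda,r,m,P$ converge almost surely, the two rules computed from them are exactly right after an almost surely finite time.

## IV. Illustrations

*Proposition 1:* Every order in Theorem 1 occurs, for every $k\ge1$.

*Proof:* Let $\lambda=1/2$. Call a service *fast*, *even*, or *slow* if it lasts 1, 2, or 3 time units, so that $d=-1/2$, $0$, or $1/2$. Idle pairs last one unit. A *loop* is a pair that leaves the state unchanged. Set $r=n$, except that *penalized* pairs earn one unit less. In each example, the unpenalized pairs form the support of a flow of zero drift, and hence equal $F$.

One state with a fast loop and an idle loop gives $Q^*(0)<\infty$. Next, take a state with a fast loop, a state with an idle loop, and penalized idle moves between them. This gives $\varepsilon^{-1}$. Adding an even loop at the first state gives $\varepsilon^{-1/2}$.

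For the other orders, take states $w_1,\dots,w_N$ and $s_1,\dots,s_{N-1}$. For each $j<N$, include:

- a fast service at $w_j$ that leads to $w_j$ or $w_{j+1}$ with equal probabilities;
- an idle move from $w_{j+1}$ to $s_j$;
- an idle loop at $s_j$, and an idle move from $s_j$ to $w_j$.

Add a penalized idle loop at $w_1$. At $w_N$, add a fast loop and a second service loop.

Let $C_j$ consist of the unpenalized pairs whose states and successors all have index at least $j$. For $j<N$, it is two-sided and its only unsafe state is $w_j$. Its children are $C_{j+1}$ and the idle loop at $s_j$.

If the second loop at $w_N$ is slow, then $C_N$ is two-sided and $S(C_N)$ is empty, so the order is $L_N$. If that loop is even and $N\ge2$, then $C_N$ is draining and balanced but not two-sided, so the order is $L_{N-1}^{2/3}$. ∎

For $N=2$ with the slow loop, read $w_1$, $w_2$, and $s_1$ as warming up, warm, and cold. Quality is lost only when the tasks run out during a warm-up. A cold operator therefore collects about $L_1$ tasks before restarting, which causes total waiting of order $L_1^2$. A warm operator keeps a reserve of order $\log L_1$ to make restarts rare. Each further level of warm-up adds a logarithm.

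To illustrate Theorem 2, take one cognitive state and let idling earn nothing. Suppose that normal and high fidelity satisfy $m_N<1/\lambda<m_H$ and $r_N<r_H$. Then $\theta^*$ solves $e^\theta\,\mathbb E e^{-\lambda(1-e^{-\theta})\tau_H}=1$. For exponential service times, $\theta^*=\log(\lambda m_H)$.

## V. Conclusions

Under (A1)–(A3), we found the order of the backlog needed for nearly optimal quality, and showed that a finite cognitive state produces an infinite hierarchy of orders. Under (A4), only three orders remain, and threshold policies attain the exact constants of the two unbounded ones. In the nondegenerate logarithmic case, an approximate model suffices to find such a policy. We have not treated exact constants without (A4), the transient cost of learning, or hidden cognitive states.

## Appendix

### A. Proof of Theorem 1

Lemma 1 converts loss into the frequency of non-free pairs. Lemmas 2 and 3 give the lower bounds, and Lemma 4 supplies the estimates for the upper bounds.

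Fix $\beta>0$ below $\mathbb P(A\ge1|z)$ and $\mathbb P(A=0,x'=y|z)$ for all pairs $z$ and all their successors $y$.

For a safe state $x$ of an end component $C$, let $\kappa(x)$ be the least bound on the number of tasks removed. Let $\bar\kappa$ be the largest such value over all $C$ and $x$. At each safe state, some pair of $C$ satisfies $n(z)+\kappa(x')\le\kappa(x)$ for all its successors. These pairs form the *stopping rule* of $C$. This rule preserves the inequality $q\ge\kappa(x)$, so it is admissible from any safe state with $q\ge\bar\kappa$.

*Lemma 1:* (i) If $\sum\nu\varphi\ge0$ for every flow on $G$, then $\varphi+\nabla h\ge0$ on $G$ for some $h$.

(ii) If $Q(\pi)<\infty$, then $\ell(\pi)$ lies between two positive constant multiples of $\limsup_t t^{-1}\sum_{i<t}\mathbb P(z_i\notin F)$.

(iii) If $R$ is differentiable at $\lambda$, then $F$ carries flows of both positive and negative drift. Otherwise, every flow on $F$ has zero drift.

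*Proof:* Statement (i) is Farkas' lemma.

A linear program with a finite optimum has a strictly complementary pair of primal and dual solutions [16]. For (1), this gives $p$ and $g$ such that
$$\Delta=R(\lambda)m-r-pd+\nabla g$$
vanishes on $F$ and is positive elsewhere. Hence
$$\mathbb E\sum_{i<t}\big(R(\lambda)\tau_i-r(z_i)\big)=\mathbb E\sum_{i<t}\Delta(z_i)+p\,\mathbb Eq_t+O(1).$$
The averages of $\mathbb Eq_i$ are bounded and $q_{t+i}\ge q_t-i$, so $\mathbb Eq_t=O(\sqrt t)$. This proves (ii).

Every flow satisfies $\sum\nu r=R(\lambda)-p\sum\nu d-\sum\nu\Delta$. Thus $R(\lambda')\le R(\lambda)+p(\lambda'-\lambda)$, with equality exactly when a flow on $F$ has throughput $\lambda'$. Since $R$ is piecewise linear, it is differentiable at $\lambda$ exactly when $F$ carries both signs of drift. Averaging maximizers gives a flow of zero drift with support $F$. Hence, if $F$ carries one sign, it also carries the other. ∎

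We use stationary processes for the lower bounds. If $Q(\pi)<\infty$, the averages over $i<t$ of the laws of $(q_i,z_i)$ are tight. Every limit satisfies the balance equations of the queue. It is therefore the one-epoch law of a stationary process, generated by drawing $z$ from its conditional law given $(q,x)$.

Write $(q,x,z)$ and $(q',x',z')$ for consecutive epochs of such a process. Put $\bar{\mathbb E}Y=\mathbb E[Ym(z)]/\mathbb Em(z)$ and $\ell=R(\lambda)-\mathbb Er/\mathbb Em$. Stationarity gives $\mathbb Ed=\mathbb E\nabla g=0$. Together with Fatou's lemma, this yields
$$\bar{\mathbb E}q\le Q(\pi),\qquad \mathbb P(z\notin F)\le K\ell\le K\ell(\pi).\tag{2}$$

Given $h$, put
$$u=q+h(x),\qquad \mu=d+\nabla h,\qquad s(z)=\mathbb E[(u'-u)^2|z].$$
The variance of the arrivals gives $s(z)\ge\lambda m(z)$. If $\Phi''$ is bounded and uniformly continuous on $[-1,\infty)$, Taylor's formula and (A1) give
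$$y^2\,\mathbb E\big[\Phi(u'/y)-\Phi(u/y)\,\big|\,q,z\big]=y\,\Phi'(u/y)\mu(z)+\tfrac12\Phi''(u/y)s(z)+o(1)\tag{3}$$
as $y\to\infty$, uniformly in $(q,z)$.

*Lemma 2:* Consider a sequence of stationary processes and numbers $y\to\infty$ with $\mathbb Eq=o(y)$. Let $G$ be a set of pairs.

(i) If all flows on $G$ have drift $\ge0$, then $\mathbb P(z\in G)\le Ky^2\,\mathbb P(z\notin G,z'\in G,q'\le2y)+o(1)$.

(ii) If all flows on $G$ have drift $\le0$, then $\mathbb P(z\in G)\le Ky^2\,\mathbb P(z\in G,z'\notin G,q'\le2y)+o(1)$.

If the drift inequality is strict for all flows on $G$, then $y^2$ may be replaced by $y$.

*Proof:* Take a twice continuously differentiable $\Phi$ that vanishes on $[1,\infty)$, with $\Phi'(0)\ne0$ and $\Phi''(0)>0$. In case (i), take it nondecreasing, so that $\Phi\le0$. In case (ii), take it nonincreasing, so that $\Phi\ge0$. Lemma 1(i) gives $h$ with $\Phi'\mu\ge0$ on $G$. By stationarity,
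$$\mathbb E\big[(\Phi(u'/y)-\Phi(u/y))\mathbf 1_G(z)\big]=\mathbb E\big[\Phi(u'/y)(\mathbf 1_G(z)-\mathbf 1_G(z'))\big].$$
The right side is at most $K$ times the crossing probability in the statement. Since $u/y\to0$ in probability, (3) shows that $y^2$ times the left side is at least $c\,\mathbb P(z\in G)+o(1)$. In the strict case, we can choose $h$ with $|\mu|\ge c$ on $G$. The first term of (3) then gives the same bound with $y$ in place of $y^2$. ∎

For an end component $C$, define its crossing rate
$$\omega(C)=\mathbb P(z\in C,z'\notin C)=\mathbb P(z\notin C,z'\in C).$$
Let $T(C)$ be the set of pairs of $C$ that lie in no component of $S(C)$.

*Lemma 3:* For every stationary process and every $B\ge1$,

(i) $\mathbb P(z\in C\setminus S(C),\,q\le B)\le e^{KB}\omega(C)$;

(ii) $\mathbb P(z\in T(C),\,q\le B/2)\le e^{KB}\omega(C)+K(1+\mathbb Eq)/B^2$.

*Proof:* Every pair of $C$ at an unsafe state has an unsafe successor. Moreover, every nonempty set $V$ of unsafe states contains a state at which each idle pair of $C$ has an unsafe successor outside $V$. Otherwise, we could idle in $V$ until a safe state is reached, and the states of $V$ would be safe.

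Removing such states one at a time, we number the unsafe states so that every idle pair of $C$ at an unsafe state has an unsafe successor with a smaller number. Suppose that any pair of $C$ is used at an unsafe state. With probability at least $\beta$, the next state is unsafe and the positive integer $|\mathcal X|q+\text{number}(x)$ decreases.

Consequently, after a pair of $C\setminus S(C)$ is used with $q\le B$, the process leaves $C$ within $t=\lceil|\mathcal X|(B+1)\rceil+1$ epochs with probability at least $\beta^t$. The probability in (i) is therefore at most $t\beta^{-t}\omega(C)$.

For (ii), flows on $S(C)$ give no weight to $T(C)$. Lemma 1(i) thus gives $w$ with $\nabla w\ge\mathbf 1_{T(C)}$ on $S(C)$. Let $\chi(q)$ equal one for $q\le B/2$, equal zero for $q\ge B$, and be linear in between. Stationarity of $w(x)\chi(q)\mathbf 1_C(z)$ gives
$$\mathbb E[\chi(q)\nabla w(z)\mathbf 1_C(z)]\le K\omega(C)+K\,\mathbb E|\chi(q')-\chi(q)|.$$
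Also,
$$\mathbb E|\chi(q')-\chi(q)|\le\frac KB\,\mathbb P(q>B/4)+\mathbb P(A>B/4)\le\frac{K(1+\mathbb Eq)}{B^2}.$$
The pairs of $C\setminus S(C)$ are controlled by (i), and (ii) follows. ∎

*Proof of the lower bounds:* Suppose that no two-sided node is stoppable, and let $\Lambda(\varepsilon)$ be the claimed order. If the lower bound fails, (2) gives stationary processes along a sequence $\varepsilon\to0$ with
$$\mathbb P(z\notin F)\le K\varepsilon,\qquad \bar q:=1+\mathbb Eq=o(\Lambda).$$
Set $y=\sqrt{\bar q\Lambda}$, so that $\bar q=o(y)$ and $y=o(\Lambda)$.

If $R$ is not differentiable at $\lambda$, then $\Lambda=1/\varepsilon$. Choose $h$ with $\mu\ge0$ on $F$, and take $\Phi$ from Lemma 2(i). Taking expectations in (3) gives $0\ge c-Ky\varepsilon+o(1)$, a contradiction.

In the other cases, we obtain a contradiction by showing that every pair has probability tending to zero. Each node $D$ of depth 1 has $\omega(D)\le K\varepsilon$. If it is not two-sided, Lemma 2 gives $\mathbb P(z\in D)\to0$. Indeed, either $y^2\varepsilon\to0$, or $\Lambda=1/\varepsilon$, in which case $D$ is not balanced and $y\varepsilon\to0$. This settles $k=0$.

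Let $k\ge1$. We show by induction that every two-sided node $C$ of depth $j$ satisfies $\omega(C)\le L_{j-1}^{-1/2}$ for small $\varepsilon$. This holds at depth 1. Given it for $C$, apply Lemma 3 with $B$ a small constant multiple of $L_j$. We obtain
$$\mathbb P(z\in C\setminus S(C),\,q\le B)\le e^{-L_j/4},\qquad \mathbb P(z\in T(C),\,q\le B/2)\le K\bar q/L_j^2.\tag{4}$$
By Markov's inequality, $\mathbb P(z\in T(C))\le K\bar q/L_j\to0$.

Whenever the process enters or leaves a child $D$, the pair outside $D$ lies in $T(C)$ or outside $C$. Hence $\omega(D)\le K\bar q/L_j$. If $j<k$, then $\bar q\le\log L_j$, which completes the induction.

Now let $D$ be a child that is not two-sided. Since $q\le q'+1$ and $y=o(B)$, (4) bounds both crossing probabilities in Lemma 2 by $K\bar q/L_j^2$. If $j<k$ or $\Lambda=L_k^{2/3}$, then $y^2\bar q/L_j^2\to0$, so $\mathbb P(z\in D)\to0$. If $D$ is not balanced, the same conclusion follows from $y\bar q/L_j^2\to0$.

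It remains to treat balanced children when $j=k$ and $\Lambda=L_k$. Let $G$ be the set of pairs of $S(C)$ whose state has a path in $S(C)$ to a balanced child. By hypothesis, no draining child meets $G$, so all flows on $G$ have nonnegative drift.

If $z\notin G$ and $z'\in G$, then $z\notin S(C)$. Lemma 2(i) and (4) therefore give
$$\mathbb P(z\in G)\le Ky^2\big(\omega(C)+e^{-L_k/4}\big)+o(1)\to0.$$
Every pair is non-free, belongs to $T(C)$ for a two-sided node $C$, or belongs to a node that is not two-sided. All these probabilities tend to zero, which is impossible. ∎

For the upper bounds, the *area* of a phase is the sum of the queue lengths at its epochs. Within an end component, we *travel* to a target by always choosing a pair with a successor closer to it. Traveling to a recurrent class extends that class to a rule on the whole end component, with no other recurrent class.

*Lemma 4:* (i) During a travel, the number of epochs and the number of arrivals have bounded second moments. The queue falls by $y$ with probability at most $Ke^{-cy}$.

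(ii) Under a rule with one recurrent class and positive drift, the queue ever falls by $y$ with probability at most $Ke^{-cy}$. It leaves $[1,y]$ after at most $Ky$ epochs on average.

(iii) Under a rule with one recurrent class and negative drift, the passage from $q$ down to a level $b\ge0$ has mean length at most $Kq$ and mean area at most $Kq^2$. If a policy follows this rule whenever $q>b$, starts at $q_0$, and is stopped within $t$ epochs, then
$$\mathbb E\sum_i(q_i-b)_++\mathbb E(q_{\rm end}-b)_+^2\le K\big(t+(q_0-b)_+^2\big).\tag{5}$$

*Proof:* The length $T$ of a travel has a geometric tail, and the queue falls by at most one per epoch. The $L^2$ norm of the number of arrivals is at most $K\sum_i\mathbb P(T>i)^{1/2}$. This proves (i).

In (ii) and (iii), choose $h\ge0$ solving the Poisson equation of the rule. Then $\mu$ is constant on its pairs and has the sign of the drift.

In (ii), the increments of $u$ are bounded below and have positive mean. Thus $e^{-\theta u}$ is a supermartingale for small $\theta>0$, which gives the first claim. Truncated above at a large constant, the increments still have positive mean, and their sum up to the exit is at most $y+K$. Optional stopping gives the second claim.

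In (iii), optional stopping for $u$ bounds the passage length. For $V=(q-b)_+^2+2(q-b)_+h(x)$, direct expansion gives
$$\mathbb E[V'-V\,|\,q,z]\le K-c(q-b)_+.$$
Summing this inequality proves both the area bound and (5). ∎

*Proof of the upper bounds:* We first treat the unbounded orders. We construct a policy that runs in cycles, using a draining end component $D$ and a level $b$. All levels are rounded to integers.

A cycle starts in $X(D)$ with $q=b$. It consists of a *hold*, a *recovery* that returns to $X(D)$ with $q\ge b$, and a passage down to $b$ within $D$. There are three kinds of hold, each stopped early if $q\le b/2$.

- *Linear hold.* Follow a rule of negative drift in $D$. This lasts at least $b/2$ epochs and has mean area at most $Kb^2$.
- *Diffusive hold.* Try to follow a fixed shortest path to a free recurrent class of zero drift, and stop if the state leaves the path. On arrival, follow that class for $b^2$ epochs. Arrival has probability at least $c$, and $u$ is then a martingale for a suitable $h$. Kolmogorov's inequality shows that the mean length is at least $cb^2$. Since $\mathbb Eq^2\le Kb^2$ throughout, the mean area is at most $Kb^3$.
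- *Threshold hold.* For two-sided $D$, follow a rule of positive drift when $q\le b$ and a rule of negative drift when $q>b$, for $t=e^{c_0b}$ epochs. Each stay in $\{q\le b\}$ starts at $b$, and reaches $b/2$ with probability at most $Ke^{-cb}$. For small $c_0$, the mean length is thus at least $t/2$. By (5), the mean area is at most $(b+K)t$, and $\mathbb Eq_{\rm end}^2\le K(b^2+t)$.

A balanced end component that is not two-sided contains a recurrent class of zero drift, because zero is an endpoint of its range of drifts. If $R$ is not differentiable at $\lambda$, every free recurrent class has zero drift.

For the recovery, put $C_0=\mathcal Z$, whose stopping rule is to idle. Let $M$ be a large constant. If $k=0$, set $B_0=b$. If $k\ge1$, take a chain $C_1\supset\dots\supset C_k$ of two-sided nodes, ending in the node specified in the theorem when the order is $L_k^{2/3}$. Set $B_j=ML_j$ for $j\ge1$, and $B_0=B_1$.

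A recovery is a sequence of attempts that ends at the first success.

- *Attempt $j$.* Follow the stopping rule of $C_j$ until $q\ge2B_j$. Then travel within $C_j$ to $X(D)$. The attempt fails if the queue falls to $B_j$ during the travel, and attempt $\max(j-1,0)$ follows.
- *Attempt $*$.* Travel within $\mathcal Z$ to a free recurrent class of positive drift, follow it until $q\ge2b$, and travel within $\mathcal Z$ to $X(D)$. The attempt fails if the queue falls to $b/4$ in the first two stages or to $b$ in the last, and attempt $0$ follows.

After a failure of attempt $j\ge1$, the state lies in $X(C_j)$ and is therefore safe for $C_{j-1}$. All levels exceed $\bar\kappa$ when $\varepsilon$ is small, so the next attempt is admissible.

A stopping rule removes at most $\bar\kappa$ tasks, so it reaches $2B_j$ in at most $KB_j$ epochs on average. The square of the last batch of arrivals is at most the sum of the squares of all batches, which has mean at most $KB_j$. By Lemma 4, attempt $j$ started at queue length $q$ has the following properties:

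- it fails with probability at most $Ke^{-cB_j}$;
- its area and its squared final queue length have means at most $K(q^2+B_j^2)$.

The same bounds hold for attempt $*$, started after a hold, with $b$ in place of $B_j$.

For large $M$, we have $B_{j-1}^2e^{-cB_j}\to0$. Thus a recovery that begins with attempt $j$, together with the passage down to $b$, has mean area at most $K(q^2+B_j^2)$. Only attempts $0$ and $*$ use non-free pairs, at most $KB_0$ and $K$ of them on average. Hence a recovery that begins with attempt $j\ge1$ uses at most $KB_0e^{-cB_1}\le\varepsilon^2$ non-free pairs on average.

The table specifies the cycle in each case. Its last two columns are means per cycle.

| Order | $D$ | Hold | First attempt | $b$ | Epochs, at least | Non-free pairs, at most |
|---|---|---|---|---|---|---|
| $\varepsilon^{-1}$, $R$ not differentiable | $\mathcal Z$ | diffusive | $0$ | $M/\varepsilon$ | $cb^2$ | $Kb$ |
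| $\varepsilon^{-1}$, $R$ differentiable | draining component of $F$ | linear | $*$ | $M/\varepsilon$ | $cb$ | $K$ |
| $\varepsilon^{-1/2}$ | draining component of $F$ | diffusive | $*$ | $M/\sqrt\varepsilon$ | $cb^2$ | $K$ |
| $L_k$ | $C_k$ | threshold | $k-1$ | $B_k$ | $e^{c_0b}/2$ | $Kb$ if $k=1$, else $\varepsilon^2$ |
| $L_k^{2/3}$ | the given draining child | diffusive | $k$ | $B_k^{2/3}$ | $cb^2$ | $\varepsilon^2$ |

In the last row, the path of the hold is taken in $S(C_k)$. The hold therefore ends at a state that is safe for $C_k$, as attempt $k$ requires.

In every row, the mean area is at most $Kb$ times the mean number of epochs. The fourth row uses $B_{k-1}^2\le e^{c_0B_k}$, and the fifth uses $B_k^2\le Kb^3$.

Cycles start from a finite set of states and have finite mean lengths. The cycle in progress at epoch $t$ therefore extends beyond $t$ by $o(t)$ epochs on average. An initial recovery from attempt $0$, followed by a passage down to $b$, starts the first cycle at finite mean cost. Summing over the cycles begun before $t$ gives $Q(\pi)\le Kb$. For large $M$, the last two columns and Lemma 1(ii) give $\ell(\pi)\le\varepsilon$.

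Finally, suppose that a two-sided node $C$ is stoppable. Reach $X(C)$ with $q>\bar\kappa$ by attempts $0$, using a large constant $B_0$. Thereafter, use a rule of negative drift in $C$ when $q>\bar\kappa$, and the stopping rule otherwise. This preserves $q\ge\kappa(x)$ and uses only free pairs. By (5) and Lemma 1(ii), $Q(\pi)<\infty$ and $\ell(\pi)=0$. ∎

### B. Proof of Theorem 2

A maximizer of (1) is a mixture of flows of recurrent classes, one of which has nonnegative drift. By (A4), $F$ is a single end component on all of $\mathcal X$. In case (i), it is two-sided and stoppable, so Theorem 1 applies.

*Proof of (ii):* Let $f$ be a free rule with a recurrent class of positive drift. It is irreducible by (A4). Its matrix has entries $M_f(\theta)_{xy}=\mathbb E[e^{-\theta\xi}\mathbf 1\{x'=y\}|f(x)]$. The spectral radius of a nonnegative matrix with log-convex entries is log-convex [17].

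Here the spectral radius is one at zero. It is below one for small $\theta>0$, by the argument in Lemma 4(ii). It tends to infinity, because some cycle removes a task and has no arrivals with positive probability. Hence $\theta_f$ is well defined.

Write $\theta=\theta^*$. Let $e^{-\theta h}$ be the positive eigenvector of $M_{f^+}(\theta)$, and put $u=q+h(x)$. We claim that
$$\mathbb E[e^{-\theta(u'-u)}|z]\ge1\quad\text{for all }z\in F,\tag{6}$$
with equality on $f^+$. The argument is a policy improvement step in the manner of [18].

Suppose that a free pair at $x$ violates (6), and substitute it into $f^+$ to obtain a rule $f$. Every state still leads to $x$, so $x$ is recurrent. Jensen's inequality gives $\mu\ge0$ on $f$, strictly at $x$. Thus $f$ has positive drift and is irreducible. Moreover, $M_f(\theta)e^{-\theta h}\le e^{-\theta h}$, strictly at $x$. The spectral radius is therefore below one, so $\theta_f>\theta^*$, a contradiction.

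For the lower bound, take a stationary process with $\ell\le\varepsilon$ and a number $b\ge0$. Put $Y=e^{-\theta(u-b)}$ and $\Gamma(Y)=Y-\log(1+Y)$. With $\rho=(1+Y')/(1+Y)$,
$$\Gamma(Y')-\Gamma(Y)=\frac{Y}{1+Y}(Y'-Y)+(\rho-1-\log\rho).$$
On $F$, the first term has nonnegative conditional mean by (6). The second term is always nonnegative. If $u\le b$, then with probability at least $c$ enough tasks arrive to make $Y'\le Y/2$, and hence $\rho\le3/4$.

Since $0\le\Gamma(Y)\le Ke^{\theta b}$, stationarity gives
$$c\,\mathbb P(z\in F,u\le b)\le Ke^{\theta b}\,\mathbb P(z\notin F).$$
Thus $\mathbb P(q\le b)\le K\varepsilon e^{\theta b}$. Summing over integers $b$, we obtain
$$\bar{\mathbb E}q\ge\sum_{b\ge0}(1-K\varepsilon e^{\theta b})_+\ge\theta^{-1}\log(1/\varepsilon)-K.\tag{7}$$

For $\pi_b$, (5) gives $Q(\pi_b)\le b+K$. Every stay in $\{q\le b\}$, except possibly the first, starts at $b$. Since $e^{-\theta u}$ is a martingale under $f^+$, the stay reaches zero with probability at most $Ke^{-\theta b}$.

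At zero, a large fixed number of tasks arrives with probability at least $c$. After that, the queue exceeds $b$ before emptying with probability at least $1/2$. Hence $q=0$ has frequency at most $Ke^{-\theta b}$. Non-free pairs are used only there, so $\ell(\pi_b)\le Ke^{-\theta b}$. ∎

*Proof of (iii):* Let $p_-$ and $p_+$ be the left and right slopes of $R$ at $\lambda$, so that $J=p_--p_+$. By concavity and Lemma 1(i), there are $g_\pm$ with
$$\Delta_\pm=R(\lambda)m-r-p_\pm d+\nabla g_\pm\ge0.$$
Both functions vanish on $F$. Put $h=(g_+-g_-)/J$. Then $J\mu=\Delta_+-\Delta_-$, so $\mu=0$ on $F$. This determines $h$ up to a constant, because $F$ contains an irreducible rule. Every stationary process with $\mathbb Eq<\infty$ satisfies $\mathbb E\Delta_+=\ell\,\mathbb Em$.

The minimum defining $\sigma^2$ is attained by a recurrent class. By (A4), this class is an irreducible rule $f^0$. Lemma 1(i) gives $w$ with $s-\sigma^2m+\nabla w\ge0$ on $F$, with equality on $f^0$.

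Let $\psi\ge0$ be continuous with compact support. Choose $\Phi$ that vanishes for large arguments and has $\Phi''=\psi$. Then $-\int\psi\le\Phi'\le0$, and (3) gives
$$\tfrac12\mathbb E[\psi(u/y)s(z)]=y\,\mathbb E\big[|\Phi'(u/y)|\,\mu(z)\big]+o(1)\le\frac{y\,\ell\,\mathbb Em}{J}\int\psi+o(1).\tag{8}$$
Stationarity and uniform continuity give $\mathbb E[\psi(u/y)\nabla w(z)]=o(1)$. Hence, if $y\to\infty$ and $\ell\to0$,
$$\bar{\mathbb E}\psi(q/y)\le\frac{2y\ell}{J\sigma^2}\int\psi+o(1).\tag{9}$$

For the lower bound, take $\ell\le\varepsilon$ and $y=J\sigma^2/(2\varepsilon)$. By (9), every vague limit of the time-weighted law of $q/y$ has density at most one on $[0,\infty)$. Therefore $\liminf\bar{\mathbb E}q/y\ge1/2$, as required.

For the upper bound, consider maximizers of (1) slightly below $\lambda$. They are supported on $\{\Delta_-=0\}$ and contain a class of positive drift. By (A4), this class is an irreducible rule $f^+$. Similarly, maximizers slightly above $\lambda$ give a class of negative drift in $\{\Delta_+=0\}$. Extend it by $f^0$ to a rule $f^-$ with one recurrent class.

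Consider the policy that idles at zero, follows $f^+$ for $1\le q\le\sqrt b$, follows $f^0$ for $\sqrt b<q\le b$, and follows $f^-$ for $q>b$. Take any of its stationary limits. By (5), $\mathbb E(q-b)_+\le K$. The excursion argument in (ii), with Lemma 4(ii), gives $\mathbb P(q=0)\le Ke^{-c\sqrt b}$.

Let $y=b\to\infty$, and let $\psi$ have support in $(0,1)$. For large $b$:

- for $1\le q\le\sqrt b$, we have $|\Phi'|=\int\psi$ and $J\mu=\Delta_+$;
- for $\sqrt b<q\le b$, we have $\mu=\Delta_+=0$;
- for $q>b$, we have $\Phi'=\Delta_+=0$.

Thus (8) is an equality up to $o(1)$. Only $f^0$ is used on the support of $\psi$, so (9) also holds with equality, without assuming $\ell\to0$. It follows that $2b\ell/(J\sigma^2)$ is bounded. Hence $\ell\to0$, and (9) holds for all $\psi$.

Pass to a subsequence along which $2b\ell/(J\sigma^2)\to\alpha$ and the time-weighted law of $q/b$ converges. The limit is a probability law on $[0,1]$. Its density is at most $\alpha$ everywhere and equals $\alpha$ on $(0,1)$. Thus $\alpha=1$ and the law is uniform.

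This holds for every choice of stationary limits. Together with (5), it gives $\ell(\pi)\sim J\sigma^2/(2b)$ and $Q(\pi)\sim b/2$. ∎

### C. Proof of Theorem 3

By (A4), every state has a free pair. Since $|F|=|\mathcal X|+1$, exactly one state has two, and there are exactly two free rules. Both lead from every state to that state, so each has one recurrent class. As $F$ is two-sided, their drifts have opposite signs. These rules are $f^+$ and $f^-$.

After one redundant balance equation is removed, (1) has $|\mathcal X|+1$ equality constraints. The unique maximizer is a vertex, so its support is a basis. The basic variables are positive, and the dual slacks outside $F$ are positive by strict complementarity. These strict inequalities persist under small changes of $\lambda,r,m,P$, as do the signs of the two drifts. Thus $F$, $f^+$, and $f^-$ are unchanged.

In a perturbed model satisfying (A1)–(A4), $f^+$ is the only free rule of positive drift. It therefore attains the exponent $\theta^*$ of that model. Theorem 2(ii) and (7) give
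$$Q^*(\ell(\pi_b))\ge Q^*(Ke^{-\theta^*b})\ge b-K,\qquad Q(\pi_b)\le b+K,$$
which proves the claim. ∎

## References

[1] P. Gupta and V. Srivastava, "On robust and adaptive fidelity selection for human-in-the-loop queues," in *European Control Conference*, 2021, pp. 872–877.

[2] P. Gupta and V. Srivastava, "Optimal fidelity selection for human-in-the-loop queues using semi-Markov decision processes," in *American Control Conference*, 2019, pp. 5266–5271.

[3] K. Savla and E. Frazzoli, "A dynamical queue approach to intelligent task management for human operators," *Proceedings of the IEEE*, vol. 100, no. 3, pp. 672–686, 2012.

[4] M. Lin, N. C. Martins, and R. J. La, "Queueing subject to action-dependent server performance: Utilization rate reduction," arXiv:2002.08514, 2020.

[5] P. Gupta and V. Srivastava, "Structural properties of optimal fidelity selection policies for human-in-the-loop queues," *Automatica*, vol. 159, 111388, 2024.

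[6] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Transactions on Information Theory*, vol. 48, no. 5, 2002.

[7] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Transactions on Information Theory*, vol. 53, no. 9, 2007.

[8] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[9] D. P. Heyman, "Optimal operating policies for M/G/1 queuing systems," *Operations Research*, vol. 16, no. 2, 1968.

[10] M. H. Miller and D. Orr, "A model of the demand for money by firms," *Quarterly Journal of Economics*, vol. 80, no. 3, 1966.

[11] J. M. Harrison and M. I. Taksar, "Instantaneous control of Brownian motion," *Mathematics of Operations Research*, vol. 8, no. 3, 1983.

[12] L. de Alfaro, "Formal verification of probabilistic systems," Ph.D. dissertation, Stanford University, 1997.

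[13] M. Ajdarów and A. Kučera, "Asymptotic complexity estimates for probabilistic programs and their VASS abstractions," in *International Conference on Concurrency Theory*, 2023.

[14] F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu, "Qualitative controller synthesis for consumption Markov decision processes," in *Computer Aided Verification*, 2020.

[15] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[16] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] J. F. C. Kingman, "A convexity property of positive matrices," *Quarterly Journal of Mathematics*, vol. 12, 1961.

[18] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, no. 7, 1972.
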